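\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\tF}{\widetilde{F}}
\DeclareMathOperator{\polylog}{polylog}

\title{Classical Ridgelet Sampling in Sublinear Time:\\
Winning Lottery Tickets of Optimal Width\\ without Quantum Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selecting a small subnetwork of an exponentially wide shallow neural network has been proposed as an application of quantum machine learning. If the $j$th largest weight of the network is $O(j^{-1-\beta})$, the quantum ridgelet transform finds a subnetwork with squared error $\epsilon$ and $O(\epsilon^{-1/(2\beta)}\log(1/\epsilon))$ nodes, in time polylogarithmic in the number $M$ of stored examples. The known classical algorithm takes time quadratic in $M$, and we show that the decay assumption forces $M$ to be exponential in the data dimension $D$. Under the same assumption, we give a classical algorithm that finds a subnetwork with $O(\epsilon^{-1/(1+2\beta)})$ nodes, together with its weights, in time $\tO(D^2\epsilon^{-1/(2\beta)})$. This width is optimal, and the exponent of $1/\epsilon$ in the runtime is less than a third of that in the best quantum bound. We also remove the decay assumption. For distinct training inputs, a bound on the $\ell^1$ norm of the weights suffices to find a subnetwork of optimal worst-case width in polynomial time, independent of $M$. The main tool for this is a classical simulation of measuring the quantum ridgelet transform that needs neither a sparse input nor a sparse output.
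\end{abstract}

\section{Introduction}

According to the lottery ticket hypothesis \citep{FC19}, a large neural network contains a much smaller trainable subnetwork of comparable accuracy, called a winning ticket. Searching for it is expensive when the large network is too wide to be written down. For shallow networks, the ridgelet transform \citep{Mur96,Can98} gives a formula for all the weights, so one may hope to locate the important nodes directly from data.

\citet{YSHS23} carried out this plan with quantum computation. They defined a ridgelet transform on $\Z_P^D$ for a prime $P$, and implemented it by a circuit called the quantum ridgelet transform (QRT). Their large network has $P^{D+1}$ hidden nodes and is fitted to $M$ examples by ridge regression. Their Theorems~4.1 and~4.2 show that, if its $j$th largest weight is at most $\alpha j^{-1-\beta}$ in absolute value, then $O(\epsilon^{-1/(2\beta)}\log(1/\epsilon))$ nodes sampled by QRT suffice to approximate it with squared error $\epsilon$. Once the examples are stored, the runtime is polylogarithmic in $M$. \citet{IYSM26} removed the dependence of this runtime on the regularization parameter $\lambda$. They also gave a classical sampler whose runtime is quadratic in $M$. For the quality of the subnetwork they rely on the earlier theorem.

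These results do not determine how many nodes are needed, whether a classical runtime can be polylogarithmic in $M$, or whether the weights have to decay. We address these three questions as follows (see also Table~\ref{tab}).
\begin{enumerate}
\item (Sec.~\ref{sec:setting}) We show that the decay assumption implies $M=\Omega(P^D\epsilon^{1/(2\beta)})$, unless the empty network already has error at most $\epsilon$. Hence a runtime that is a power of $M$ is exponential in $D$ in the regime of the existing guarantee.
\item (Sec.~\ref{sec:sampling}) We construct a classical sampler for the output of QRT. Its cost depends on an \textbf{uncertainty ratio} $K$ instead of $M$. This ratio can be bounded even when the data and the weights are both spread over exponentially many points.
\item (Sec.~\ref{sec:ticket}) Under the original assumption, we find a winning ticket with $O(\epsilon^{-1/(1+2\beta)})$ nodes in classical time $\tO(D^2\epsilon^{-1/(2\beta)})$. Using the sampler, we then find winning tickets with no decay assumption. We prove matching lower bounds on the width in both settings.
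\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Model & Nodes & Runtime\\
\midrule
\citet{YSHS23} & quantum & $\epsilon^{-\frac1{2\beta}}\log\frac1\epsilon$ & $D\polylog(M)\,\lambda^{-1}\epsilon^{-1-\frac3{2\beta}}$\\
\citet{IYSM26} & quantum & $\epsilon^{-\frac1{2\beta}}\log\frac1\epsilon$ & $D\polylog(M)\,\epsilon^{-1-\frac3{2\beta}}$\\
\citet{IYSM26} & classical & $\epsilon^{-\frac1{2\beta}}\log\frac1\epsilon$ & $DM^2\epsilon^{-1-\frac3{2\beta}}$\\
Theorem~\ref{thm:decay} & classical & $\epsilon^{-\frac1{1+2\beta}}$ (optimal) & $D^2\epsilon^{-\frac1{2\beta}}$\\
\midrule
Theorem~\ref{thm:l1} (no decay) & classical & $\epsilon^{-1}$ (optimal) & $D^4\epsilon^{-7}$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Bounds for fixed $P,\alpha,\beta$ and failure probability, after the examples have been stored. Runtimes omit logarithms of $D$, $1/\epsilon$ and $1/\lambda$. The first three are the number of samples times the cost of one sample. By Proposition~\ref{prop:M}, one factor $D$ in the fourth row is $O(\log(M/\epsilon))$ on every nontrivial instance. The last row is for distinct inputs and weights of bounded $\ell^1$ norm.}
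\end{table}

\paragraph{Contribution relative to earlier techniques}
Our sampler follows the gate-by-gate scheme of \citet{BGL22}, which reduces sampling to computing amplitudes. Here an exact amplitude is a sum of up to $M$ terms, so we replace it by a Monte Carlo estimate. That $\ell^1$ norms govern the additive error of such estimates is known \citep{Sta14}. Our new point is that the \emph{relative} error, averaged over the states visited by the scheme, is controlled at every stage by the same ratio $K$. Earlier simulations in this setting use a sparse output \citep{SV13} or a sparse input \citep{IYSM26}. The dequantization of optimized random features by \citet{IMY26} likewise reduces to a few heavy coordinates.

The existence of approximants with our width follows from a classical argument, in which one keeps the largest terms and applies Maurey's bound to the rest \citep{Pis81,Bar93,DT96}. That argument needs the list of all weights, and our task is to do without it. Under the decay assumption, we do so by showing that decay passes from ridgelet coefficients to Fourier coefficients with no loss in $P$. This lets us apply standard methods for finding large Fourier coefficients \citep{GL89,Lev93,HIKP12,IK14}.

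\section{Discrete Ridgelet Transform of Regression Solutions}\label{sec:setting}

\subsection{Ridgelet and Fourier Coefficients}

Let $P$ be a prime. The activation function $g:\Z_P\to\mathbb{R}$ satisfies $\sum_b g(b)=0$ and $\sum_b g(b)^2=1$, so that $|g|\le1$. A \textbf{node} is a pair $\theta=(a,b)\in\Z_P^D\times\Z_P$, and it computes $g_\theta(x)=g(a\cdot x-b)$. We write $\E_x$ for the uniform average over $\Z_P^D$. The network with weights $v$ and the ridgelet transform of $F:\Z_P^D\to\mathbb{R}$ are
\[
\cS[v]=\sum_\theta v(\theta)g_\theta,\qquad \cR[F](\theta)=\E_x[F(x)g_\theta(x)].
\]
These are the operators of \citet{YSHS23}, written for their rescaled weights $v=P^{-D/2}w$. The \textbf{width} of $\cS[v]$ is the number of nonzero weights. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to counting measure. We let $T_k(v)$ be the $\ell^1$ norm of $v$ after its $k$ largest entries in absolute value are deleted.

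Put $e(t)=\exp(2\pi\mathrm{i}t/P)$, and let
\[
\hF(\xi)=\E_x[F(x)e(-\xi\cdot x)],\qquad \hat g(s)=P^{-1/2}\sum_b g(b)e(-sb).
\]
A \textbf{line} is a one-dimensional subspace $L\subseteq\Z_P^D$, and we set $\cE_L(F)=\sum_{\xi\in L\setminus\{0\}}|\hF(\xi)|^2$. Parts (i) and (ii) of the next lemma restate the Fourier slice and reconstruction theorems of \citet{YSHS23}. Part (iv) is the transfer of decay mentioned above. Appendix~\ref{app:basic} contains the proof.

\begin{lemma}[Comparison of ridgelet and Fourier coefficients]\label{lem:basic}
Let $F:\Z_P^D\to\mathbb{R}$, $u=\cR[F]$ and $t>0$.
\begin{enumerate}
\item[(i)] $\cS[u]=F$ and $\|u\|_2^2=\E_xF^2$. Every $v$ satisfies $\E_x\cS[v]^2\le\|v\|_2^2$.
\item[(ii)] $\sum_b u(a,b)^2=\sum_{s\ne0}|\hat g(s)|^2|\hF(sa)|^2$ for every $a$.
\item[(iii)] $\|\hF\|_1\le\|u\|_1\le P\|\hF\|_1$.
\item[(iv)] If $L$ is a line and $a\in L\setminus\{0\}$, then $u(a,b)^2\le\cE_L(F)/P$. Moreover,
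\[
\sum_\xi\min\{|\hF(\xi)|^2,t^2\}\le\min\{|\hF(0)|^2,t^2\}+\sum_L\min\{\cE_L(F),Pt^2\}\le\sum_\theta\min\{u(\theta)^2,t^2\}.
\]
\end{enumerate}
\end{lemma}

\subsection{Setting for Winning Tickets}

We are given $M$ examples $(x_i,f(x_i))$. Let $\mu$ be the empirical distribution of the inputs, $X$ its support, and $\|\cdot\|_\mu$ the norm of $L^2(\mu)$. Put
\[
q=P^D\mu,\qquad Q=\max_Xq,\qquad \kappa=Q/\min_Xq .
\]
Thus $\kappa=1$ when the inputs are distinct. For $\lambda>0$, the \textbf{original network} is $F=\cS[u]$, where $u$ minimizes $\|f-\cS[u]\|_\mu^2+\lambda\|u\|_2^2$. From now on $F$ and $u$ have this meaning, and $\gamma=\|u\|_2^2$. As \citet{IYSM26} observed, the regression is diagonal in the input domain:
\begin{equation}\label{eq:ridge}
F=\frac{qf}{q+\lambda},\qquad u=\cR[F].
\end{equation}
In particular $F$ vanishes outside $X$. Our task is to find a network of small width with
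\begin{equation}\label{eq:task}
\|F-\cS[v]\|_\mu^2\le\epsilon .
\end{equation}
We work in the following model.
\begin{itemize}
\item The examples are stored in a sparse binary tree \citep{KP17} that branches on the bits of $x_D$, then of $x_{D-1}$, and so on. Each vertex holds the number of examples below it, as in \citet{YSHS23}, and the sum of $F(x)^2$ below it, as in \citet{IYSM26}. We also record $Q$ and $\kappa$. Storing the data takes time nearly linear in $M$. As in both of those works, it is not counted in the runtime.
\item A walk down the tree performs any of three operations in $O(D\log P)$ steps. A \textbf{lookup} at $x$ returns $\mu(x)$ and, if $x\in X$, the label $f(x)$, so it determines $F(x)$. We can draw $x$ from $\mu$ conditioned on any number of its last coordinates. We can also draw $x$ with probability proportional to $F(x)^2$. The root gives $\gamma$.
\item Operations on real numbers and pointers, random draws, and evaluations of $g$ have unit cost. A point $b_0$ with $g(b_0)\neq0$ is known. The notation $\tO(Y)$ hides polylogarithmic factors in $Y$, $D$, $P$ and the inverse failure probability, but none in $M$.
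\end{itemize}

Let $u_1,u_2,\ldots$ list the weights in order of decreasing absolute value. The \textbf{$(\alpha,\beta)$-class} of \citet{YSHS23}, for $\alpha,\beta>0$, is defined by
\begin{equation}\label{eq:decay}
|u_j|\le\alpha j^{-1-\beta}\quad\text{for all }j .
\end{equation}
It implies $T_k(u)\le\alpha k^{-\beta}/\beta$. For this class we take $0<\epsilon\le\alpha^2$ and set
\begin{equation}\label{eq:J}
c_\beta=6+\frac1\beta,\qquad J=\Big\lceil\big(4c_\beta\alpha/\sqrt\epsilon\big)^{1/\beta}\Big\rceil=O_\beta\big((\alpha^2/\epsilon)^{\frac1{2\beta}}\big),
\end{equation}
so that $T_J(u)\le c_\beta\alpha J^{-\beta}\le\sqrt\epsilon/4$. The next statement is an uncertainty principle in the manner of \citet{DS89}. It explains why the dependence on $M$ matters, and is also proved in Appendix~\ref{app:basic}.

\begin{proposition}[Number of examples forced by decay]\label{prop:M}
If \eqref{eq:decay} holds and $\|F\|_\mu^2>\epsilon$, then $M\ge P^D/(4J)$.
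\end{proposition}

\section{Classical Algorithm for Ridgelet Sampling}\label{sec:sampling}

This section does not assume \eqref{eq:decay}. Let $\gamma>0$. Measuring the QRT of the state proportional to $F$ gives a node with distribution $\nu$ below. For $\Delta>0$, the optimized distribution of \citet{YSHS23} is $p^*_\Delta$:
\[
\nu(\theta)=\frac{u(\theta)^2}{\gamma},\qquad p^*_\Delta(\theta)\propto\frac{u(\theta)^2}{u(\theta)^2+\Delta}.
\]
Put $h=F/q$ on $X$ and $V=\|h\|_\mu$. Each weight is an average over the data, namely $u(\theta)=\E_\mu[hg_\theta]$, and so $|u(\theta)|\le V$. We define the \textbf{uncertainty ratio}
\[
K=V\|u\|_1/\gamma .
\]
Since $\|u\|_1/\gamma=\E_\nu[1/|u|]$, the ratio compares the upper bound $V$ with the size of a typical sampled weight. Appendix~\ref{app:basic} shows that
\begin{equation}\label{eq:K}
V^2\le\frac{\kappa\gamma}{Q},\qquad \|F\|_\mu^2\le Q\gamma\le\kappa\|F\|_\mu^2,\qquad 1\le K^2\le\frac{\kappa\|u\|_1^2}{Q\gamma}\le PM .
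\end{equation}
For distinct inputs we therefore have $K\le\|u\|_1/\|F\|_\mu$, whatever the values of $M$ and $D$.

Algorithm~\ref{alg:sample} starts from one example and replaces its coordinates by frequencies, one at a time. Each frequency is chosen using examples that agree with the starting point on the coordinates that come after it. The following theorem is proved in Appendix~\ref{app:sample}.

\begin{algorithm}[t]
\caption{\label{alg:sample}Classical ridgelet sampling.}
\begin{algorithmic}[1]
\REQUIRE The tree of Sec.~\ref{sec:setting}, a bound $\bar K\ge K$, and $\eta\in(0,1)$.
\ENSURE A node whose distribution is within total variation distance $\eta$ of $\nu$.
\STATE Set $m=\lceil4PD^2\bar K^2/\eta^2\rceil$. Draw $x$ with probability proportional to $F(x)^2$.
\FOR{$k=1,\ldots,D$}
\STATE Draw $y^1,\ldots,y^m$ independently from $\mu$ conditioned on $y_{>k}=x_{>k}$.
\STATE Compute $\tilde\phi(t)=\frac1m\sum_i h(y^i)\,e(-\xi_{<k}\cdot y^i_{<k}-ty^i_k)$ for all $t\in\Z_P$.
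\STATE Draw $\xi_k$ with probability proportional to $|\tilde\phi(\xi_k)|^2$ (uniformly if $\tilde\phi=0$).
\ENDFOR
\STATE Draw $s\neq0$ with probability $|\hat g(s)|^2$, and set $a=s^{-1}\xi$.
\STATE Draw $y^1,\ldots,y^m$ independently from $\mu$. Compute $\tilde\phi(b)=\frac1m\sum_ih(y^i)g(a\cdot y^i-b)$ for all $b$.
\STATE Draw $b$ with probability proportional to $\tilde\phi(b)^2$ (uniformly if $\tilde\phi=0$). \textbf{Return} $(a,b)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Runtime of classical ridgelet sampling]\label{thm:sample}
Let $\bar K\ge K$ and $\eta\in(0,1)$ be given.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:sample} samples within total variation distance $\eta$ of $\nu$ in time $\tO(PD^4\bar K^2/\eta^2)$.
\item[(b)] For every $\Delta>0$, a classical algorithm samples within total variation distance $\eta$ of $p^*_\Delta$ in expected time $\tO(PD^4\bar K^2(1+\gamma/\Delta)^4/\eta^2)$.
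\end{enumerate}
\end{theorem}

The classical sampler of \citet{IYSM26} costs $\tO(DM^2(\gamma/\Delta)\log(1/\eta))$. It is preferable for small data sets, while Theorem~\ref{thm:sample} remains polynomial for exponentially large ones if $K$ is polynomially bounded.

The quadratic dependence on $\bar K$ in (a) cannot be improved with our three operations. \citet{AC17} proved that sampling from $\hat f^{\,2}$, within a sufficiently small constant total variation distance, requires $\Omega(2^D)$ classical queries to $f:\Z_2^D\to\{\pm1\}$. Take $P=2$ and use every point once as an example. Then the two sampling operations do not depend on $f$, and the $a$-marginal of $\nu$ is $\hat f^{\,2}$. By \eqref{eq:K}, $\bar K^2=2^{D+1}$ is a valid bound.

\section{Application to Lottery Ticket Hypothesis}\label{sec:ticket}

\subsection{Winning Tickets of Optimal Width}

Both algorithms in this section first produce an explicit network of polynomial width and then shrink it. The shrinking step is the argument of Maurey \citep{Pis81} and \citet{DT96}, in a high-probability form.

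\begin{lemma}[Shrinking an explicit network]\label{lem:shrink}
Let $v$ be a weight vector, let $k,n\ge1$, and put $T=T_k(v)$. Keep the $k$ largest entries of $v$. If $T>0$, draw $n$ of the other nodes independently with probabilities $|v(\theta)|/T$, and add weight $\operatorname{sign}(v(\theta))T/n$ for each draw. The resulting vector $v'$ has at most $k+n$ nonzero entries and $\|v'\|_1\le\|v\|_1$. With probability at least $1-\delta$,
\[
\|\cS[v]-\cS[v']\|_\mu\le\big(1+\sqrt{2\ln(1/\delta)}\big)\,T/\sqrt n .
\]
\end{lemma}

Under \eqref{eq:decay}, Algorithm~\ref{alg:ticket} obtains the explicit network from a sparse Fourier approximation of $F$. This gives our main theorem, whose assumptions are those of \citet[Theorem~4.2]{YSHS23}. The lemma and the theorem are proved in Appendix~\ref{app:decay}.

\begin{algorithm}[t]
\caption{\label{alg:ticket}Finding a winning ticket in the $(\alpha,\beta)$-class.}
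\begin{algorithmic}[1]
\REQUIRE Lookups, the parameters $\alpha,\beta,\lambda,\epsilon,\delta$, and $J$ from \eqref{eq:J}.
\ENSURE Nodes and weights satisfying \eqref{eq:task} with probability at least $1-\delta$.
\STATE If $P\ge2J$, \textbf{return} the single node $(0,-b_0)$ with weight $F(0)/g(b_0)$.
\STATE Set $\tau=\alpha J^{-1-\beta}$. Find a real function $\tF$ with at most $16J$ Fourier terms such that $\E_x(F-\tF)^2\le2J\tau^2$.
\STATE Let $v$ consist of the entries of $\cR[\tF]$ of absolute value at least $\tau$.
\STATE \textbf{Return} the result of Lemma~\ref{lem:shrink} for $v$, with $n=k$ given by \eqref{eq:k}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Bounds for finding a winning ticket classically]\label{thm:decay}
Assume \eqref{eq:decay}, and let $0<\epsilon\le\alpha^2$ and $0<\delta\le1/2$. For every $P$, $g$, $\lambda$ and $\mu$, Algorithm~\ref{alg:ticket} returns, with probability at least $1-\delta$, a network that satisfies \eqref{eq:task} and has width
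\[
O_\beta\Big(\big(\alpha^2\log(1/\delta)/\epsilon\big)^{\frac1{1+2\beta}}\Big).
\]
It accesses the data only through $\tO_\beta(DJ)$ lookups and runs in time $\tO_\beta\big(D(D+\min\{P,J\})J\big)$.
\end{theorem}

For fixed $P$, which is the setting of \citet{YSHS23}, the exponent of $1/\epsilon$ in the runtime is $1/(2\beta)$. For arbitrary $P$ it is at most $1/\beta$. Both are below the quantum exponent $1+3/(2\beta)$. At $\beta=1/2$ and fixed $P$, for example, the width falls from $\epsilon^{-1}\log(1/\epsilon)$ to $\epsilon^{-1/2}$, and the runtime falls from $\epsilon^{-4}$ to $\epsilon^{-1}$. The algorithm also supplies the weights, so no training phase follows.

\subsection{Winning Tickets without Decay of Weights}

We next assume only that $\|u\|_1\le A$. Every weight may now be exponentially small, so a search for large coefficients finds nothing. We use Theorem~\ref{thm:sample} for importance sampling instead. The width adapts to the instance through
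\[
k_\epsilon=\min\{k\ge1:T_k(u)^2\le k\epsilon\},
\]
which the algorithm does not need to know. Appendix~\ref{app:l1} gives the algorithm and its analysis.

\begin{theorem}[Bounds for finding a winning ticket without decay]\label{thm:l1}
Let $A\ge\|u\|_1$, $0<\epsilon\le A^2$ and $0<\delta\le1/2$ be given. A classical algorithm running in time
\[
\tO\big(PD^4(\kappa A^2/\epsilon)^7\big)
\]
returns, with probability at least $1-\delta$, a network that satisfies \eqref{eq:task} and has width $O(k_\epsilon)$. This width is always $O(A^2/\epsilon)$. If \eqref{eq:decay} holds and $\epsilon\le\alpha^2$, it is $O_\beta((\alpha^2/\epsilon)^{1/(1+2\beta)})$.
\end{theorem}

For bounded $\kappa$, the optimal width in the $(\alpha,\beta)$-class is thus reached with a runtime exponent that stays bounded as $\beta\to0$.

The theorem also covers instances outside the reach of the earlier guarantees. Let the inputs list once each point of $r$ disjoint affine subspaces of dimension $D/2$, and let $f=\cS[w]$ with $\|w\|_1\le1$. The Fourier $\ell^1$ norm is submultiplicative. It equals $1$ for the indicator of an affine subspace and is at most $1$ for each $g_\theta$. By \eqref{eq:ridge} and Lemma~\ref{lem:basic}(iii) we may take $A=rP$, so the runtime is polynomial in $D,P,r,1/\epsilon$. On the other hand, $M=rP^{D/2}$. If $\|F\|_\mu^2>\epsilon$, Proposition~\ref{prop:M} shows that every valid pair $(\alpha,\beta)$ has $J\ge P^{D/2}/(4r)$.

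\subsection{Optimality of the Bounds}

Our last theorem, proved in Appendix~\ref{app:lower}, shows that for fixed $P$ and $\delta$ both width bounds are tight up to constant factors. This applies to quantum algorithms as well. It also shows that the exponent $1/(2\beta)$ in Theorem~\ref{thm:decay} is the best possible for classical algorithms that use only lookups.

\begin{theorem}[Lower bounds for winning tickets]\label{thm:lower}
Fix any $P$, $g$, and $\lambda,\alpha>0$.
\begin{enumerate}
\item[(a)] Let $\beta\ge0$, $N\ge1$ and $P^{D-1}\ge2N$. There is a data set with $\kappa=1$ that satisfies \eqref{eq:decay} if $\beta>0$, and $\|u\|_1\le\alpha$ if $\beta=0$, such that every network of width at most $N$ has
\[
\|F-\cS[v]\|_\mu^2\ge 4^{-1-\beta}P^{-3-4\beta}\,\alpha^2N^{-1-2\beta}.
\]
\item[(b)] Let $\beta>0$, and let $B=P^r$ with $r\le D$ satisfy $50\le B\le\big(\alpha P^{-1-\beta}/(10\sqrt\epsilon)\big)^{1/\beta}$. Suppose a randomized classical algorithm uses only lookups and achieves \eqref{eq:task} with probability at least $1/2$ whenever \eqref{eq:decay} holds. Then it makes more than $B/10$ lookups in the worst case, whatever the width of its output.
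\end{enumerate}
\end{theorem}

\section{Conclusion}

We have determined the optimal order of the width of a winning ticket in the $(\alpha,\beta)$-class, and shown that a classical algorithm attains it with a smaller exponent of $1/\epsilon$ in its runtime than the known quantum algorithms. In this class QRT therefore gives no superpolynomial speedup, in $D$ or in $\log M$. Classical ridgelet sampling extends efficient ticket finding to all networks with bounded $\ell^1$ norm, provided that the multiplicities of the inputs are comparable. Two questions remain open. One is whether Theorem~\ref{thm:l1} can be made polylogarithmic in $\kappa$ and $P$. The other is the optimal runtime for algorithms that may sample from the data, to which Theorem~\ref{thm:lower}(b) does not apply.

\appendix
\section*{Appendices}

Appendix~\ref{app:basic} proves the statements of Sec.~\ref{sec:setting} and the bounds \eqref{eq:K}. Appendix~\ref{app:sample} analyzes the sampler. Appendices~\ref{app:decay} and~\ref{app:l1} treat the two algorithms for winning tickets, and Appendix~\ref{app:lower} proves the lower bounds. We repeatedly use $\|\cS[v]\|_\mu\le\|\cS[v]\|_\infty\le\|v\|_1$, and the fact that a fast Fourier transform (FFT) on $\Z_P^r$ takes time $\tO(P^r)$.

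\section{Proofs on Ridgelet Coefficients of Regression Solutions}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
We have $\hat g(0)=0$ and $\|\hat g\|_2=1$. Expanding $g=\overline g$ in characters gives the slice identity
\begin{equation}\label{eq:slice}
u(a,b)=P^{-1/2}\sum_{s\ne0}\hF(sa)\,\overline{\hat g(s)}\,e(sb).
\end{equation}
Parseval's identity in $b$ gives (ii). Since $a\mapsto sa$ is a bijection for $s\ne0$, summing (ii) over $a$ shows that $\cR$ is an isometry from $L^2(\E_x)$ into $\ell^2$. Its adjoint is $\cS$, which proves (i).

Each $g_\theta$ has Fourier $\ell^1$ norm at most $P^{-1/2}\|\hat g\|_1\le1$, so $F=\cS[u]$ gives $\|\hF\|_1\le\|u\|_1$. Summing absolute values in \eqref{eq:slice} gives $\|u\|_1\le P^{1/2}\|\hat g\|_1\|\hF\|_1\le P\|\hF\|_1$. This proves (iii).

For (iv), write $\cE_L=\cE_L(F)$. The bound $u(a,b)^2\le\cE_L/P$ is the Cauchy--Schwarz inequality applied to \eqref{eq:slice}. The first displayed inequality holds because the sets $L\setminus\{0\}$ partition the nonzero frequencies and each has fewer than $P$ elements. For the second, let $\cE_L>0$ and $a\in L\setminus\{0\}$. The pointwise bound implies
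\[
\min\{u(a,b)^2,t^2\}\ge u(a,b)^2\min\{1,Pt^2/\cE_L\}.
\]
By (ii), $\sum_{a\in L\setminus\{0\}}\sum_bu(a,b)^2=\cE_L$. These nodes therefore contribute at least $\min\{\cE_L,Pt^2\}$. The nodes with $a=0$ contribute at least $\min\{\sum_bu(0,b)^2,t^2\}=\min\{|\hF(0)|^2,t^2\}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:ridge} and \eqref{eq:K}]
The operator $\cR\cS$ is an orthogonal projection. Among all weights representing a given function $F$, the unique vector of least $\ell^2$ norm is therefore $\cR[F]$. The regression reduces to minimizing $\E_x[q(f-F)^2+\lambda F^2]$, and pointwise minimization gives \eqref{eq:ridge}.

On $X$ we have $Q/\kappa\le q\le Q$. The identities $V^2=\E_x[1_XF^2/q]$, $\|F\|_\mu^2=\E_x[qF^2]$ and $\gamma=\E_xF^2$ give the first two parts of \eqref{eq:K}, and hence $K^2\le\kappa\|u\|_1^2/(Q\gamma)$. The last bound follows from $Q/\kappa\ge P^D/M$ and $\|u\|_1^2\le P^{D+1}\gamma$. Finally, $\gamma\le\|u\|_\infty\|u\|_1\le V\|u\|_1$ gives $K\ge1$.
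\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:M}]
We have $\sqrt\epsilon<\|F\|_\infty\le\|u\|_1\le\sqrt{J\gamma}+\sqrt\epsilon/4$, so $\|F\|_\infty^2\le4J\gamma$. Since $F$ is supported on at most $M$ points, $\gamma\le MP^{-D}\|F\|_\infty^2$. Combining the two bounds proves the claim.
\end{proof}

\section{Proof on Runtime of Classical Ridgelet Sampling}\label{app:sample}

For $\phi\in\mathbb{C}^P$, let $p_\phi$ be the distribution proportional to $|\phi|^2$, with $p_0$ uniform. If $\phi\ne0$, then
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}(p_\phi,p_{\tilde\phi})\le\|\phi-\tilde\phi\|_2/\|\phi\|_2 .
\end{equation}
This is trivial for $\tilde\phi=0$. Otherwise, rescale the vectors to unit vectors $\phi_1,\phi_2$ with inner product $\cos\vartheta\ge0$. The distance is at most $\frac12\|\phi_1-\phi_2\|_2\|\phi_1+\phi_2\|_2=\sin\vartheta$ by Cauchy--Schwarz. Moreover, $\|\phi\|_2\sin\vartheta$ is the distance from $\phi$ to the span of $\tilde\phi$.

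\begin{proof}[Proof of Theorem~\ref{thm:sample}(a)]
\emph{The exact chain.} For $0\le k\le D$ and $z\in\Z_P^{D-k}$, define
\[
\Phi_k(\xi_{\le k},z)=P^{-k}\sum_{y\in\Z_P^k}F(y,z)e(-\xi_{\le k}\cdot y),\qquad \nu_k=P^{k-D}|\Phi_k|^2/\gamma .
\]
By Parseval's identity, each $\nu_k$ is a probability distribution. We have $\nu_0\propto F^2$ and $\nu_D=|\hF|^2/\gamma$. Parseval's identity in coordinate $k$ shows that $\nu_{k-1}$ and $\nu_k$ have the same marginal on the remaining coordinates $(\xi_{<k},z)$. Thus $\nu_{k-1}$ is mapped to $\nu_k$ by redrawing coordinate $k$ with probability proportional to $|\Phi_k(\xi_{<k},\cdot,z)|^2$.

Fourier inversion gives $\Phi_k(\xi_{\le k},z)=\sum_{\xi_{>k}}\hF(\xi)e(\xi_{>k}\cdot z)$. Hence, for every $k$ and every $z$,
\begin{equation}\label{eq:restrict}
\sum_{\xi_{<k}}\|\Phi_k(\xi_{<k},\cdot,z)\|_2\le\sum_{\xi_{\le k}}|\Phi_k(\xi_{\le k},z)|\le\|\hF\|_1\le\|u\|_1 .
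\end{equation}

\emph{The error of one stage.} Let $\mu(z)$ be the probability that $y_{>k}=z$ under $\mu$. Only suffixes with $\mu(z)>0$ occur, both in the exact chain and in the algorithm. Put $V(z)^2=\E_\mu[h^2\mid y_{>k}=z]$. Fix $(\xi_{<k},z)$, and let $\phi=\E\tilde\phi$ for the vector $\tilde\phi$ of stage $k$. Since $F=P^D\mu h$ on $X$,
\[
\Phi_k(\xi_{<k},\cdot,z)=P^{D-k}\mu(z)\,\phi .
\]
So the exact update draws from $p_\phi$, and the exact probability of $(\xi_{<k},z)$ is
\begin{equation}\label{eq:weight}
\frac{P^{k-D}}{\gamma}\|\Phi_k(\xi_{<k},\cdot,z)\|_2^2=\frac{\mu(z)}{\gamma}\,\|\phi\|_2\,\|\Phi_k(\xi_{<k},\cdot,z)\|_2 .
\end{equation}
Each entry of $\tilde\phi$ has variance at most $V(z)^2/m$, so $\E\|\tilde\phi-\phi\|_2\le V(z)\sqrt{P/m}$. When $\phi\neq0$, \eqref{eq:tv} and convexity show that the actual and exact updates are at distance at most $V(z)\sqrt{P/m}/\|\phi\|_2$. Averaging this with the weights \eqref{eq:weight} cancels $\|\phi\|_2$. The average error is at most
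\[
\frac{\sqrt{P/m}}{\gamma}\sum_z\mu(z)V(z)\sum_{\xi_{<k}}\|\Phi_k(\xi_{<k},\cdot,z)\|_2\le\sqrt{P/m}\,\frac{V\|u\|_1}{\gamma}=K\sqrt{P/m},
\]
where we used \eqref{eq:restrict} and $\sum_z\mu(z)V(z)\le V$.

Each stage uses fresh examples, so it is a Markov kernel, and Markov kernels do not increase total variation distance. By the triangle inequality, the distance to $\nu_k$ after stage $k$ exceeds the distance to $\nu_{k-1}$ before it by at most $K\sqrt{P/m}$. The final $\xi$ is thus within $DK\sqrt{P/m}$ of $\nu_D$.

\emph{From a frequency to a node.} If $\xi\sim\nu_D$, then by Lemma~\ref{lem:basic}(ii) the vector $a$ has probability $\|u(a,\cdot)\|_2^2/\gamma$, which is its marginal under $\nu$. The last vector $\tilde\phi$ has mean $u(a,\cdot)$. Because $\sum_bg(b)^2=1$, it satisfies $\E\|\tilde\phi-u(a,\cdot)\|_2^2\le V^2/m$. By \eqref{eq:tv}, drawing $b$ adds error at most
\[
\frac{V}{\gamma\sqrt m}\sum_a\|u(a,\cdot)\|_2\le\frac K{\sqrt m}.
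\]
The total error is at most $(D\sqrt P+1)K/\sqrt m\le\eta$.

\emph{Runtime.} Each of the $D+1$ estimates processes $m$ examples in time $\tO(D)$ each. Their contributions are collected in $P$ bins, indexed by $y_k$ or by $a\cdot y$. Then $\tilde\phi$ is a Fourier transform or a cyclic correlation of length $P$, which costs $\tO(P)$. The total is $\tO(D^2m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}(b)]
Put $\rho=1+\gamma/\Delta$. Propose $\theta$ by part (a) with accuracy $\eta/(8\rho)$. Let $\tilde u$ be the mean of $hg_\theta$ over $m'=\lceil16\bar K^2\rho^3/\eta^2\rceil$ fresh draws from $\mu$. Accept with probability $\Delta/(\tilde u^2+\Delta)$, and repeat until a proposal is accepted.

With exact proposals and weights, the measure of accepted nodes in one round would be $\sigma=\nu\Delta/(u^2+\Delta)$. It is proportional to $p^*_\Delta$, and $\|\sigma\|_1\ge1/\rho$ because $u^2\le\gamma$. The map $t\mapsto\Delta/(t^2+\Delta)$ is $\Delta^{-1/2}$-Lipschitz, and $\E|\tilde u-u(\theta)|\le V/\sqrt{m'}$. Also $V\le K\sqrt\gamma$, since $\|u\|_1\ge\sqrt\gamma$. The actual measure $\tilde\sigma$ of accepted nodes therefore satisfies
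\[
\|\tilde\sigma-\sigma\|_1\le\frac{\eta}{4\rho}+K\sqrt{\rho/m'}\le\frac\eta{2\rho}.
\]
After normalization, the total variation distance is at most $\|\tilde\sigma-\sigma\|_1/\|\sigma\|_1\le\eta$. The expected number of rounds is at most $2\rho$, and each costs $\tO(PD^4\bar K^2\rho^3/\eta^2)$.
\end{proof}

\section{Proof on Winning Tickets of Optimal Width}\label{app:decay}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
The claims on the support and the $\ell^1$ norm are immediate. The sampled part of $\cS[v']$ is the mean of $n$ independent functions of $L^2(\mu)$ norm at most $T$. Their expectation is the discarded part of $\cS[v]$. Thus $Z=\|\cS[v]-\cS[v']\|_\mu$ has $\E Z^2\le T^2/n$. Changing one draw changes $Z$ by at most $2T/n$. The bounded differences inequality \citep{McD89} gives $\Pr[Z>\E Z+s]\le\exp(-ns^2/(2T^2))$. Take $s=T\sqrt{2\ln(1/\delta)/n}$.
\end{proof}

We need a version over $\Z_P$ of the fast Goldreich--Levin algorithm \citep{GL89,Lev93}, with phases decoded as in \citet{Kit95}. The method is standard. We include a proof to establish the dependence on $P$.

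\begin{lemma}[Finding large Fourier coefficients]\label{lem:heavy}
Let $G=F-F'$, where $F'$ is given by a list of at most $B$ Fourier terms, and suppose $\E_x|G|^2\le Bt^2$. Using $\tO(DB)$ lookups and time $\tO(D(D+P)B)$, one can compute a list of frequencies with estimates $c(\xi)$ such that the following holds with probability at least $1-\delta$. The list contains every $\xi$ with $|\hG(\xi)|\ge t/2$, and $|c(\xi)-\hG(\xi)|\le t/8$ for every listed $\xi$.
\end{lemma}

\begin{proof}
Let $r$ be least with $P^r\ge2^{14}B$, so that $P^r=O(PB)$. Fix any $Y\subseteq\Z_P^r$ of size $2^{14}B$. For $H\in\Z_P^{D\times r}$ and $z\in\Z_P^D$, consider the table
\[
\Gamma_{H,z}(w)=\frac1{|Y|}\sum_{y\in Y}G(Hy+z)e(-w\cdot y),\qquad w\in\Z_P^r .
\]
One table takes $O(B)$ lookups and time $\tO((D+P)B)$. Indeed, all values $F'(Hy+z)$ are obtained by grouping the terms of $F'$ according to $H^\top\xi$ and applying one FFT, and a second FFT gives the table.

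For uniform $H$ and $z$, the points $Hy+z$ are uniform and pairwise independent. The number $\Gamma_{H,z}(H^\top\xi)e(-\xi\cdot z)$ is the mean of $G(x)e(-\xi\cdot x)$ over these points. Its variance is at most $2^{-14}t^2$. For each $\xi$, Chebyshev's inequality shows that
\begin{equation}\label{eq:accurate}
|\Gamma_{H,z}(H^\top\xi)-\hG(\xi)e(\xi\cdot z)|\le t/16
\end{equation}
fails with probability at most $1/64$.

\emph{Location.} Fix $\xi$ with $|\hG(\xi)|\ge t/2$, and let $w=H^\top\xi$. With probability at least $3/4$, the matrix $H$ is such that \eqref{eq:accurate} fails for at most a $1/16$ fraction of $z$. Fix such an $H$ and any shift $d\in\Z_P^D$. With probability at least $7/8$ over $z$, \eqref{eq:accurate} holds at both $z$ and $z+d$. In that case $\frac1{2\pi}\arg(\Gamma_{H,z+d}(w)/\Gamma_{H,z}(w))$ is within $\frac1\pi\arcsin\frac18<\frac1{24}$ of $\xi\cdot d/P$ in $\mathbb{R}/\Z$.

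Repeat with independent $z$, and select a value within $1/12$ of more than half of the values. Except with probability exponentially small in the number of repetitions, such a value exists and has error at most $1/8$. Let $d$ range over $2^j$ times the $i$th unit vector, for $1\le i\le D$ and $0\le j\le\ell=\lceil\log_2P\rceil$. With $O(\log(2D\ell))$ repetitions each, we learn all the numbers $2^j\xi_i/P$ to within $1/8$, with probability at least $2/3$.

These estimates determine $\xi$. Suppose that $\omega$ is within $\zeta\le1/8$ of $2^{j+1}\xi_i/P$. One of the two solutions of $2\omega'=\omega$ in $\mathbb{R}/\Z$ is within $\zeta/2$ of $2^j\xi_i/P$. It lies within $3/16$ of our estimate of that number, whereas the other solution is at distance at least $5/16$. Descending from $j=\ell$ gives $\xi_i/P$ to within $1/(8P)$.

We run this decoding for every $w\in\Z_P^r$ on the same tables, discarding any $w$ for which it is undefined. The resulting list contains $\xi$ with probability at least $1/2$. At most $4B$ frequencies have $|\hG(\xi)|\ge t/2$. The union of $O(\log(B/\delta))$ independent lists contains them all with probability at least $1-\delta/2$.

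\emph{Estimation.} Draw $O(\log(PB/\delta))$ fresh pairs $(H,z)$. For each listed $\xi$, take the medians of the real and imaginary parts of $\Gamma_{H,z}(H^\top\xi)e(-\xi\cdot z)$. By \eqref{eq:accurate} and a union bound, all errors are at most $\sqrt2\,t/16\le t/8$ with probability at least $1-\delta/2$.

In total we compute $\tO(D)$ tables and spend time $\tO(D)$ on each of $\tO(PB)$ candidates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
\emph{Step 1.} Suppose $P\ge2J$, and let $u'$ be the restriction of $u$ to nodes with $a\ne0$. By Lemma~\ref{lem:basic}(ii) and (iv), $\|u'\|_\infty^2\le\|u'\|_2^2/P\le\|u'\|_\infty\|u'\|_1/P$. Hence
\[
\|u'\|_1\le J\|u'\|_\infty+T_J(u)\le\tfrac12\|u'\|_1+\tfrac14\sqrt\epsilon ,
\]
so $\|u'\|_1\le\sqrt\epsilon/2$. The function $F-\cS[u']$ is constant, which gives $|F(x)-F(0)|\le\sqrt\epsilon$ for all $x$. The returned node computes the constant $F(0)$, so it satisfies \eqref{eq:task}. From now on let $P<2J$.

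\emph{Step 2.} By \eqref{eq:decay}, $|u_j|\le\tau J/j$ for $j>J$. With Lemma~\ref{lem:basic}(iv), this gives for all $t\ge\tau$
\begin{equation}\label{eq:trunc}
\sum_\xi\min\{|\hF(\xi)|^2,t^2\}\le\sum_\theta\min\{u(\theta)^2,t^2\}\le Jt^2+\tau^2\sum_{j>J}\frac{J^2}{j^2}\le2Jt^2 .
\end{equation}
In particular, $\Xi=\{\xi:|\hF(\xi)|\ge\tau/2\}$ has at most $8J$ elements.

Let $I$ be least with $2^I\tau\ge2\alpha$, so $I=O_\beta(\log(2J))$. We build a function $F'$ in rounds $t=2^I\tau,\ldots,4\tau,2\tau$. Writing $G=F-F'$, we maintain the following invariant at the start of round $t$: the Fourier support of $F'$ lies in $\Xi$, and
\[
|\hG(\xi)|\le\min\{|\hF(\xi)|,t\}\quad\text{for all }\xi .
\]
It holds initially for $F'=0$, since $|\hF(\xi)|\le\sqrt\gamma\le2\alpha$.

By the invariant and \eqref{eq:trunc}, Lemma~\ref{lem:heavy} applies with $B=8J$. We run it with failure probability $\delta/(2I)$. For every listed $\xi$ with $|c(\xi)|\ge3t/8$, we add $c(\xi)e(\xi\cdot x)$ to $F'$. Such a frequency had $|\hF(\xi)|\ge|\hG(\xi)|\ge t/4\ge\tau/2$, and its new residual is at most $t/8$. Every other frequency is unchanged and has $|\hG(\xi)|\le t/2$. So the invariant holds with $t/2$ in place of $t$.

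With probability at least $1-\delta/2$ all rounds succeed, which we assume below. (If a size bound is ever exceeded, the algorithm stops and returns the empty network.) The final invariant and \eqref{eq:trunc} give $\E_x|F-F'|^2\le2J\tau^2$. Then $\tF=\operatorname{Re}F'$ has the required properties.

\emph{Step 3.} Put $\tilde u=\cR[\tF]$. By Lemma~\ref{lem:basic}(i), $\|u-\tilde u\|_2^2\le2J\tau^2$. Since $\min\{|\tilde u|,\tau\}\le\min\{|u|,\tau\}+|u-\tilde u|$, \eqref{eq:trunc} implies
\[
\sum_\theta\min\{\tilde u(\theta)^2,\tau^2\}\le8J\tau^2 .
\]
Thus $v$ has at most $8J$ nonzero entries. Apply Lemma~\ref{lem:basic}(iv) to $\tF$. A nonzero entry has either $a=0$ or $a$ on a line with $\cE_L(\tF)\ge P\tau^2$, and there are at most $8J/P$ such lines. We find these lines by grouping the frequencies of $\tF$. For each of the at most $8J+1$ relevant vectors $a$, one FFT evaluates \eqref{eq:slice} for all $b$. So $v$ is computed in time $\tO((D+P)J)$.

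Let $W$ consist of the support of $v$ and the nodes of $u_1,\ldots,u_J$, so $|W|\le9J$. By Cauchy--Schwarz, $\sum_W|u-\tilde u|\le\sqrt{18}\,J\tau$. On $W$, the vectors $\tilde u$ and $v$ differ in at most $J$ entries, each by less than $\tau$. Outside $W$, the vector $v$ vanishes and $u$ has $\ell^1$ norm at most $T_J(u)$. Therefore
\begin{equation}\label{eq:l1}
\|u-v\|_1\le6J\tau+T_J(u)\le c_\beta\alpha J^{-\beta}\le\sqrt\epsilon/4 .
\end{equation}

\emph{Step 4.} For $k\ge8J$ we have $T_k(v)=0$. For $k<8J$, \eqref{eq:l1} gives
\[
T_k(v)\le T_k(u)+\|u-v\|_1\le c'_\beta\alpha k^{-\beta},\qquad c'_\beta=1/\beta+8^\beta c_\beta .
\]
Choose
\begin{equation}\label{eq:k}
n=k=\Big\lceil\Big(4\big(1+\sqrt{2\ln(2/\delta)}\big)^2(c'_\beta\alpha)^2/\epsilon\Big)^{\frac1{1+2\beta}}\Big\rceil .
\end{equation}
Lemma~\ref{lem:shrink} returns at most $2k$ nodes, with $\|\cS[v]-\cS[v']\|_\mu\le\sqrt\epsilon/2$ except with probability $\delta/2$. Together with \eqref{eq:l1}, this proves \eqref{eq:task}. Draws are made only if $k<8J$, so this step takes time $\tO(DJ)$. The $I$ calls to Lemma~\ref{lem:heavy} dominate both the lookups and the runtime.
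\end{proof}

\section{Proof on Winning Tickets without Decay of Weights}\label{app:l1}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
Put $\Lambda=\kappa A^2/\epsilon\ge1$. If $Q\gamma\le\epsilon$, the empty network satisfies \eqref{eq:task} by \eqref{eq:K}. Otherwise, \eqref{eq:K} and $\|F\|_\mu\le A$ give
\begin{equation}\label{eq:Lambda}
\epsilon<Q\gamma\le\Lambda\epsilon,\qquad K^2\le\Lambda .
\end{equation}
Set $c=1/120$ and
\[
\tau=\frac{c^2\epsilon}{QA},\qquad n=\lceil\Lambda^2/c^4\rceil,\qquad m=\lceil\Lambda^5/c^{10}\rceil,\qquad\psi(t)=\frac t{t^2+\tau^2}.
\]
We have $|\psi|\le1/(2\tau)$, $|t\psi(t)|\le1$ and $|\psi'|\le\tau^{-2}$. By \eqref{eq:Lambda}, $\gamma/\tau\le\Lambda A/c^2$.

\emph{An explicit network.} Suppose first that $\theta_1,\ldots,\theta_n$ are independent exact samples from $\nu$. Let $\tilde u_i$ be the mean of $hg_{\theta_i}$ over $m$ fresh draws from $\mu$. With $1_\theta$ the unit vector at $\theta$, define
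\[
v=\frac\gamma n\sum_{i}\psi(\tilde u_i)1_{\theta_i},\qquad v^\circ=\frac\gamma n\sum_{i}\psi(u(\theta_i))1_{\theta_i}.
\]
The algorithm computes $v$, while $v^\circ$ is used only in the analysis. There are three errors.

The bias is $u-\E v^\circ=u-u^2\psi(u)=\tau^2\psi(u)$. Each of its entries is at most $\min\{|u|,\tau/2\}$ in absolute value. Using $q\le Q$ and Lemma~\ref{lem:basic}(i), we obtain
\[
\|\cS[u-\E v^\circ]\|_\mu^2\le Q\|u-\E v^\circ\|_2^2\le Q\tau A/2\le c^2\epsilon .
\]
The variance satisfies
\[
\E\|\cS[v^\circ-\E v^\circ]\|_\mu^2\le\frac\gamma n\sum_\theta u(\theta)^2\psi(u(\theta))^2\le\frac{\gamma A}{2\tau n}\le\frac{\Lambda^2\epsilon}{c^2n}\le c^2\epsilon .
\]
For the estimation error, $\E|\tilde u_i-u(\theta_i)|\le V/\sqrt m$. By \eqref{eq:K} and \eqref{eq:Lambda},
\[
\big(\E\|v-v^\circ\|_1\big)^2\le\frac{\gamma^2V^2}{\tau^4m}\le\frac{\kappa(Q\gamma)^3A^4}{c^8\epsilon^4m}\le\frac{\Lambda^5\epsilon}{c^8m}\le c^2\epsilon .
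\]
Adding the three errors gives $\E\|F-\cS[v]\|_\mu\le3c\sqrt\epsilon$.

\emph{Shrinking.} Let $k\ge k_\epsilon$, so that $T_k(u)\le\sqrt{k\epsilon}$. For every $\theta$ we have $\E|v^\circ(\theta)|=u(\theta)^2|\psi(u(\theta))|\le|u(\theta)|$. Summing outside the $k$ largest entries of $u$ yields
\[
\E T_k(v)\le T_k(u)+c\sqrt\epsilon\le2\sqrt{k\epsilon}.
\]
By Markov's inequality, with probability at least $0.8$ we have both $\|F-\cS[v]\|_\mu\le\sqrt\epsilon/4$ and $T_k(v)\le20\sqrt{k\epsilon}$. Apply Lemma~\ref{lem:shrink}, keeping $k$ entries and making $320^2k$ draws. Since $1+\sqrt{2\ln10}<4$, this adds error at most $\sqrt\epsilon/4$ with probability at least $0.9$.

In the actual algorithm, the nodes $\theta_i$ come from Algorithm~\ref{alg:sample} with $\bar K=\sqrt\Lambda$ and $\eta=1/(10n)$. This changes the probability of any event by at most $0.1$. Call the whole procedure a \emph{trial} with parameter $k$. A trial always returns a vector $v'$ with $O(k)$ nonzero entries. If $k\ge k_\epsilon$, then $\|F-\cS[v']\|_\mu^2\le\epsilon/4$ with probability at least $0.6$. For $k=O(\Lambda)$ its cost is
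\[
\tO\big(n\cdot PD^4\Lambda n^2+nmD\big)=\tO(PD^4\Lambda^7).
\]

\emph{Choosing $k$.} Since $T_k(u)\le A$, we have $k_\epsilon\le\lceil A^2/\epsilon\rceil\le\lceil\Lambda\rceil$. For $k=1,2,4,\ldots$ up to $2\lceil\Lambda\rceil$, run $\lceil\log_2(2/\delta)\rceil$ trials. Test each output by averaging $(F-\cS[v'])^2$ over fresh draws from $\mu$. Return the first output whose average is at most $\epsilon/2$, or the empty network if there is none.

Every output has $\|v'\|_1\le\|v\|_1\le\gamma/(2\tau)=O(\Lambda A)$. The tested function is therefore bounded by $O(\Lambda^3\epsilon)$. By the multiplicative Chernoff bound, $\tO(\Lambda^3)$ draws per test ensure the following with probability at least $1-\delta/2$: every output with squared error at most $\epsilon/4$ passes, and every output with squared error above $\epsilon$ fails. Each test takes time $\tO(D\Lambda^4)$.

With probability at least $1-\delta/2$, some trial with $k_\epsilon\le k<2k_\epsilon$ has squared error at most $\epsilon/4$. On both events the returned network satisfies \eqref{eq:task} and has width $O(k_\epsilon)$. Finally, under \eqref{eq:decay}, the bound $T_k(u)\le\alpha k^{-\beta}/\beta$ gives $k_\epsilon\le\lceil(\alpha^2/(\beta^2\epsilon))^{1/(1+2\beta)}\rceil$.
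\end{proof}

\section{Proof on Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
When $\mu$ has full support, \eqref{eq:ridge} shows that any function $F$ is the original network for the labels $f=(1+\lambda/q)F$. It suffices to specify $\mu$ and $F$.

(a) Use every point once, so that $\mu$ is uniform. There are at least $P^{D-1}\ge2N$ lines. Choose $a_1,\ldots,a_{2N}$ spanning distinct lines, and put
\[
s=2NP^2,\qquad t=P\alpha s^{-1-\beta},\qquad F(x)=t\sum_{i=1}^{2N}g(a_i\cdot x).
\]
Then $\hF(0)=0$, each chosen line has $\cE_L(F)=t^2/P$, and all other lines have $\cE_L(F)=0$. By Lemma~\ref{lem:basic}(ii) and (iv), $u$ has at most $s$ nonzero entries, each at most $t/P=\alpha s^{-1-\beta}$ in absolute value. This gives \eqref{eq:decay} for $\beta>0$ and $\|u\|_1\le\alpha$ for $\beta=0$.

The Fourier support of a network of width at most $N$ lies in a union of $N$ lines. It therefore misses all nonzero points of at least $N$ chosen lines. By Parseval's identity, the squared error is at least $Nt^2/P=4^{-1-\beta}P^{-3-4\beta}\alpha^2N^{-1-2\beta}$.

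(b) For $z\in\Z_P^r$, let $C_z=\{x:x_{\le r}=z\}$ and $F_z=10\sqrt\epsilon\,1_{C_z}$. Use every point once, and every point of $C_z$ another $B$ times. Then $M=2P^D$, and $\mu$ is the equal mixture of the uniform distributions on $\Z_P^D$ and on $C_z$. By \eqref{eq:slice}, $\cR[F_z]$ vanishes unless $a_{>r}=0$. It thus has at most $BP$ nonzero entries, each of absolute value at most $\E_x|F_z|=10\sqrt\epsilon/B\le\alpha(BP)^{-1-\beta}$. So \eqref{eq:decay} holds.

Let $z$ be uniform, and fix the random choices of an algorithm that makes at most $B/10$ lookups. Every lookup outside $C_z$ returns mass $1/(2P^D)$ and label $0$. Let $f_0$ be the output when all answers are of this form. The lookups on that run meet at most $B/10$ of the sets $C_z$, so the output is $f_0$ for at least $9/10$ of all $z$.

Suppose that $f_0$ satisfies \eqref{eq:task} for some $z$. The mean of $(f_0-F_z)^2$ is then at most $2\epsilon$, both on $\Z_P^D$ and on $C_z$. The first bound gives $\E_xf_0^2\le(\sqrt{2\epsilon}+10\sqrt{\epsilon/B})^2\le8\epsilon$. The second shows that the mean of $f_0^2$ on $C_z$ is at least $(10-\sqrt2)^2\epsilon\ge64\epsilon$. The sets $C_z$ partition the domain into equal parts, so $f_0$ succeeds for at most $1/8$ of all $z$.

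The success probability is at most $1/10+1/8<1/2$. Averaging over the random choices of the algorithm gives a $z$ on which it succeeds with probability less than $1/2$.
\end{proof}

\end{document}
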